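\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[top=2.5cm, bottom=2.2cm, left=2.8cm, right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seg}[1]{[\![#1]\!]}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Is the convexified mailing problem solved by a graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wolansky convexified the mailing Gilbert problem by a functional $H_p$ on probability measures. He stated that $H_p$ has a unique minimizer, that this minimizer is supported in a finite graph, and that the graph solves the mailing problem if it is a tree. This statement cannot be proved at full strength, because it is false: for the four corners of a square, and for every $1<p<\infty$, no minimizer is supported in a finite graph. Passing to a minimal flow problem, we give short proofs of existence and of the assertion on trees. We also prove uniqueness when the support of a minimizer is a tree. Uniqueness in the other cases is left open.
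\end{abstract}

\section{Introduction}

In Monge--Kantorovich transport each particle pays for its own journey. In branched transport, particles which travel together share the cost. Gilbert \cite{Gil} modeled this by charging $w^\sigma$ per unit length for an edge which carries the flux $w$, where $0<\sigma<1$. Continuous versions are due to Xia \cite{Xia} and to Maddalena, Solimini and Morel \cite{MSM}. In the \emph{mailing} version \cite{BCM} the destination of every particle is prescribed. None of these problems is convex.

One route to convexity is to give each commodity its own flow, and to measure the vector of fluxes in the $\ell^p$ norm, $p=1/\sigma$. This idea is due to Marchese and Massaccesi \cite{MM}. It was applied to mailing problems in \cite{BO,CMMPT}, and a duality theory is developed in \cite{LSW}.

Another route is to optimize a conductivity. Bouchitt\'e and Buttazzo \cite{BB} showed that optimal distribution of a conducting mass reduces to a minimal flow problem. For several commodities on a fixed graph, with $p=2$, see \cite{Phy}.

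Wolansky \cite{W} takes the second route. He defines a convex functional $H_p$ on probability measures, recalled in Section \ref{sec:W}. His main theorem \cite[Theorem 2]{W} makes four assertions:
\begin{itemize}
\item[(E)] $H_p$ has a minimizer.
\item[(U)] The minimizer is unique.
\item[(F)] It is supported in a finite graph.
\item[(T)] If its support is a tree, that tree solves the mailing problem.
\end{itemize}
For (E), (U) and (F), no argument beyond convexity is given there. A later, retitled version \cite{W2} keeps (T), which it derives from a formula for the minimum of $H_p$ on a fixed graph. It presents (F) as expected but unproved. We know of no other treatment of the theorem.

\medskip
\noindent\textbf{Assertion (F) is false, so we do not prove the theorem as stated.} We prove the following instead, for every $1<p<\infty$.
\begin{itemize}
\item (E) and (T) hold in full (Theorem \ref{thm:main}).
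\item (F) fails in every dimension $d\ge2$ (Theorem \ref{thm:square}). Nor can the theorem be saved by admitting only measures on finite graphs, since (U) then fails for $p=2$.
\item (U) holds under the hypothesis of (T) (Theorem \ref{thm:unique}). We do not decide it in general.
\end{itemize}

The arguments for (T) in \cite{W,W2} compute a metric along the edges by solving one-dimensional variational problems, and then optimize the densities. We avoid both steps. The reduction of \cite{BB}, which takes only the Hahn--Banach theorem and H\"older's inequality, treats all measures at once and gives (E) as well. Section \ref{sec:U}, on uniqueness, is longer, and the other results do not depend on it. The proofs use only textbook analysis.

\section{The mailing problem and its flows}

Fix $1<p<\infty$ and put $\sigma=1/p$, $q=p/(p-1)$. Given a plan $\pi$ between two finite subsets of $\R^d$, list the pairs of positive mass as $(x_i,y_i)$, with masses $\pi_i>0$, $i=1,\dots,N$. We allow repetitions in the list. The \emph{terminals} are the points $x_i,y_i$ with $x_i\ne y_i$. We assume that there are some; otherwise nothing is mailed and every measure is a minimizer.

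A \emph{finite graph} consists of a finite set $V\subset\R^d$ of vertices and finitely many edges. An edge $e$ is a simple arc joining two distinct vertices $a_e,b_e$, such that $e^\circ=e\setminus\{a_e,b_e\}$ meets neither $V$ nor another edge. No regularity of the arcs is assumed. A \emph{tree} is a connected finite graph without cycles. It is \emph{admissible} if its edges are segments and all terminals are vertices. In an admissible tree let $o_i$ be the path from $x_i$ to $y_i$ (empty if $x_i=y_i$), and let $w(e)=\sum_{i:\,e\subset o_i}\pi_i$.

\begin{problem}\label{prob}
Minimize $G(T)=\sum_e w(e)^\sigma|e|$ over all admissible trees $T$.
\end{problem}

On $(\R^d)^N$, and likewise on $\R^N$, we use the strictly convex norm
\[
\|\xi\|=\Big(\sum_i\pi_i|\xi_i|^p\Big)^{1/p}.
\]
For $\theta\in\R^N$ and $\tau\in\R^d$ put $\theta\otimes\tau=(\theta_i\tau)_i$, so that $\|\theta\otimes\tau\|=\|\theta\|\,|\tau|$. For a finite $(\R^d)^N$-valued measure $J$ on $\R^d$, let $\|J\|$ be its variation measure in this norm, and let $M(J)=\|J\|(\R^d)$ be its \emph{mass}.

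A \emph{test function} is a $C^1$ function with bounded gradient. We call $J$ a \emph{flow} if
\begin{equation}\label{flow}
\int\nabla\phi\cdot dJ_i=\phi(y_i)-\phi(x_i)\qquad\text{for all $i$ and all test functions $\phi$.}
\end{equation}
Fix $\chi\in C^1_c(\R^d)$ equal to $1$ near the origin. Replacing $\phi$ by $\chi(\cdot/R)\phi$, with $R\to\infty$, shows that it suffices to check \eqref{flow} for $\phi\in C^1_c$. So the set of flows is weak-$*$ closed. By \eqref{flow}, the support of a flow contains all terminals.

Let $\seg{a,b}$ be the length measure on the segment $[a,b]$, multiplied by the unit vector from $a$ to $b$. Set
\[
c=\inf\{M(J): J\text{ is a flow}\}.
\]
Then $c<\infty$, as $J_i=\seg{x_i,y_i}$ defines a flow. By weak-$*$ compactness and lower semicontinuity of $M$, the infimum is attained. In particular $c>0$. Flows of mass $c$ are called \emph{optimal}.

An admissible tree $T$ carries the flow $J_T$ whose $i$-th component is the unit flow along $o_i$. Its coefficient on an edge $e$ has norm $w(e)^\sigma$. Hence
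\begin{equation}\label{MG}
G(T)=M(J_T)\ge c .
\end{equation}

\section{Conditional Wasserstein metric and minimal flows}\label{sec:W}

Let $\cP$ be the set of Borel probability measures on $\R^d$. For $\mu\in\cP$ put
\[
W_p(x,y\|\mu)=\sup\Big\{\phi(y)-\phi(x):\ \phi\in C^1(\R^d),\ \int|\nabla\phi|^q\,d\mu\le1\Big\}.
\]
This is the expression for the conditional Wasserstein metric with which \cite{W} works. As in \cite{W2}, we use it to define the functional.

\begin{tcolorbox}
\textbf{The convexified problem.} Find the minimizers in $\cP$ of
\[
H_p(\mu)=\sum_i\pi_i\,W_p^p(x_i,y_i\|\mu).
\]
\end{tcolorbox}

\begin{lemma}\label{lem:flow}
\begin{itemize}
\item[(i)] If $H_p(\mu)<\infty$, there is a flow $J=v\mu$ with $M(J)^p\le H_p(\mu)$.
\item[(ii)] If $J$ is a flow, then $\mu=\|J\|/M(J)$ satisfies $H_p(\mu)\le M(J)^p$.
\item[(iii)] $\min_\cP H_p=c^p$, and the minimizers are exactly the measures $\|J\|/c$ with $J$ optimal.
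\end{itemize}
\end{lemma}

\begin{proof}
(i) The functional $\nabla\phi\mapsto\phi(y_i)-\phi(x_i)$ is well defined on a subspace of $L^q(\mu;\R^d)$, and its norm is $W_p(x_i,y_i\|\mu)$. By the Hahn--Banach theorem it is represented by some $v_i\in L^p(\mu;\R^d)$ of the same norm. Then $J=v\mu$ is a flow, and
\begin{equation}\label{jensen}
M(J)^p=\Big(\int\|v\|\,d\mu\Big)^p\le\int\|v\|^p\,d\mu=H_p(\mu).
\end{equation}

(ii) Here $J=v\mu$ with $\|v\|=M(J)$. By \eqref{flow} and H\"older's inequality,
\[
\phi(y_i)-\phi(x_i)\le\|v_i\|_{L^p(\mu)}\|\nabla\phi\|_{L^q(\mu)}
\]
for $\phi\in C^1_c$. This extends to any $\phi\in C^1$ with $\nabla\phi\in L^q(\mu)$: apply it to $\chi(\cdot/R^2)\,R\arctan(\phi/R)$ and let $R\to\infty$. Therefore $H_p(\mu)\le\int\|v\|^p\,d\mu=M(J)^p$.

(iii) By (i), $H_p\ge c^p$. By (ii), equality holds at $\|J\|/c$ if $J$ is optimal. Conversely, if $H_p(\mu)=c^p$, then the flow in (i) is optimal and \eqref{jensen} is an equality. So $\|v\|=c$ holds $\mu$-a.e., that is, $\mu=\|J\|/c$.
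\end{proof}

\section{Relaxation of the mailing problem}

It remains to recognize the flows carried by a graph.

\begin{lemma}\label{lem:seg}
Let $a\ne b$ and $\theta\in\R^N$. Let $K$ be a finite $(\R^d)^N$-valued measure with $\int\nabla\phi\cdot dK_i=\theta_i(\phi(b)-\phi(a))$ for all $i$ and all test functions $\phi$. Then $M(K)\ge\|\theta\|\,|b-a|$, with equality only for $K=\theta\seg{a,b}$.
\end{lemma}

\begin{proof}
Linear functions $\phi$ give $K(\R^d)=\theta\otimes(b-a)$, which proves the inequality. Suppose equality holds and $\theta\ne0$. By strict convexity $K=(\theta\otimes\tau)\lambda$, where $\tau=(b-a)/|b-a|$ and $\lambda$ is a positive measure. The finite measure $\lambda-\cH^1|_{[a,b]}$ then has zero derivative in the direction $\tau$. It is thus invariant under translations along $\tau$, so it vanishes.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $J$ be a flow supported in a finite graph $\Gamma$, subdivided so that the terminals are vertices. There are $\theta_e\in\R^N$ such that $\bar J=\sum_e\theta_e\seg{a_e,b_e}$ is a flow and
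\begin{equation}\label{chords}
M(J)\ge\sum_e\|\theta_e\|\,|b_e-a_e|\ge M(\bar J).
\end{equation}
If $J$ is optimal, then $J=\bar J$ and $J|_{e^\circ}=\theta_e\seg{a_e,b_e}$ for each $e$.
\end{lemma}

\begin{proof}
Fix $e$ and put $K=J|_{e^\circ}$. Suppose a test function $\phi$ vanishes near $a_e$ and $b_e$. Choose $\eta\in C^1_c$ equal to $1$ near $e\cap\supp\phi$ and to $0$ near $\Gamma\setminus e^\circ$; these compact sets are disjoint. Applying \eqref{flow} to $\eta\phi$ gives $\int\nabla\phi\cdot dK_i=0$.

So, for $\phi$ constant near each vertex, $\int\nabla\phi\cdot dK_i$ is a linear function of $\phi(a_e)$ and $\phi(b_e)$. It vanishes on constants, hence has the form $\theta_{e,i}(\phi(b_e)-\phi(a_e))$. Summing over $e$ shows that $\bar J$ satisfies \eqref{flow} for these $\phi$. For $\bar J$, both sides of \eqref{flow} depend only on $\phi|_V$, so $\bar J$ is a flow.

For an arbitrary test function $\phi$ and small $r>0$, the function
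\[
\phi_r(z)=\phi(z)-\sum_{a\in V}\chi\Big(\frac{z-a}r\Big)\big(\phi(z)-\phi(a)\big)
\]
equals $\phi(a)$ near each $a\in V$. As $r\to0$, $\nabla\phi_r\to\nabla\phi$ boundedly and pointwise off $V$. Thus $K$ satisfies the hypothesis of Lemma \ref{lem:seg}, and \eqref{chords} follows. If $J$ is optimal, equality holds throughout \eqref{chords}. Then $\|J\|(V)=0$, and the equality case of Lemma \ref{lem:seg} applies to every edge.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
$H_p$ has a minimizer in $\cP$. If the support of a minimizer $\mu$ is a tree $T$, then $T$, subdivided at the terminals, solves Problem \ref{prob}. Moreover,
\[
H_p(\mu)=G(T)^p,\qquad \mu=\frac1{G(T)}\sum_e w(e)^\sigma\,\cH^1|_e .
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
By Lemma \ref{lem:flow}, minimizers exist and $\mu=\|J\|/c$ for an optimal flow $J$. Apply Lemma \ref{lem:graph}. Since the support is all of $T$, each $\theta_e$ is nonzero, and each edge $e$ is the segment $[a_e,b_e]$. So $T$ is admissible.

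In \eqref{flow}, take $\phi$ equal to $1$ at the vertices on one side of $e$ and to $0$ at the others. This gives $J=J_T$ on $e$. Hence $G(T)=M(J)=c$, which is minimal by \eqref{MG}. The two formulas follow from Lemma \ref{lem:flow}(iii).
\end{proof}

\section{Failure of the finite graph property}

Let $d\ge2$. In the plane of the first two coordinates take
\begin{equation}\label{data}
y_1=-x_1=(1,0),\qquad y_2=-x_2=(0,1),\qquad \pi_1=\pi_2=\tfrac12 ,
\end{equation}
and let $Q$ be the square with these corners. There are two evident flows on graphs.
\begin{itemize}
\item The flow $J^{+}$ sends each commodity along its diagonal. Its mass is $4\cdot2^{-1/p}$.
\item The flow $J^{\diamond}$ sends half of each commodity either way round $\partial Q$. Its mass is $2\sqrt2$.
\end{itemize}
This configuration and the flow $J^\diamond$ appear in \cite[Example 5.5]{CMMPT}, where $J^\diamond$ beats every tree for the $\ell^\infty$ norm. We show that the better of $J^+$ and $J^\diamond$ is best among all graphs, and that spreading it over an area improves it.

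\begin{tcolorbox}
\begin{theorem}\label{thm:square}
Let $1<p<\infty$ and $\gamma=\min\{4\cdot 2^{-1/p},\,2\sqrt2\}$. For the data \eqref{data},
\[
\min_{\cP}H_p<\gamma^p=\min\{H_p(\mu):\ \mu\in\cP\text{ is supported in a finite graph}\}.
\]
For $p=2$ the minimum on the right is attained by more than one measure.
\end{theorem}
\end{tcolorbox}

\begin{proof}
\emph{Graphs.} Let $\mu$ be supported in a finite graph, with $H_p(\mu)<\infty$. Take $J$ from Lemma \ref{lem:flow}(i) and $\bar J$ from Lemma \ref{lem:graph}. Test $\bar J_i$ with the $i$-th coordinate function and add:
\[
4=\sum_e\sum_{i=1}^2\theta_{e,i}\,(b_e-a_e)_i\le\sum_e|\theta_e|\,|b_e-a_e| .
\]
The Euclidean norm of $\theta\in\R^2$ satisfies $|\theta|\le2^{1/p}\|\theta\|$ if $p\le2$, and $|\theta|\le\sqrt2\,\|\theta\|$ if $p\ge2$. In both cases $|\theta|\le(4/\gamma)\|\theta\|$. By \eqref{chords} we get $M(J)\ge\gamma$, so $H_p(\mu)\ge\gamma^p$.

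By Lemma \ref{lem:flow}(ii), this bound is attained by the uniform measure on the diagonals if $p\le2$, and by the uniform measure on $\partial Q$ if $p\ge2$. For $p=2$ both attain it. It remains to find a flow of mass less than $\gamma$.

\smallskip
\emph{The case $p\le2$.} Let $J_1$ be the average, over $t\in[-\eps,\eps]$, of the unit flows along the polygonal paths
\[
(-1,0)\to(-\eps,t)\to(\eps,t)\to(1,0).
\]
Define $J_2$ by exchanging the two coordinates. The middle segments of both families give the area density $(y_1,y_2)/(2\eps)$ on $[-\eps,\eps]^2$. Since $\|(y_1,y_2)\|=1$, this part has mass $2\eps$. Each of the four remaining fans carries one commodity and has mass at most $2^{-1/p}\sqrt{(1-\eps)^2+\eps^2}$. Thus
\[
M(J)\le2\eps+\gamma\sqrt{(1-\eps)^2+\eps^2}=\gamma-(\gamma-2)\eps+O(\eps^2).
\]
As $p>1$ we have $\gamma>2$, so $M(J)<\gamma$ for small $\eps$.

\smallskip
\emph{The case $p\ge2$.} For $t\in[-1,1]$, go from $x_1$ along a side of $Q$ to height $t$, cross $Q$ horizontally, and follow a side to $y_1$. Let $K_1$ be the average over $t$ of these unit flows, and define $K_2$ by exchanging the coordinates. Put $J=(1-\eps)J^\diamond+\eps K$.

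Inside $Q$, which has area $2$, the density of $J$ is $\eps(y_1,y_2)/2$. This part has mass $\eps$. At a point $(\pm(1-s),\pm s)$ of $\partial Q$, with $0<s<1$, the two fluxes have sizes $\frac12(1-\eps s)$ and $\frac12(1-\eps(1-s))$. The norm of this pair is $\frac12-\frac\eps4+O(\eps^2)$, uniformly in $s$. Since $\partial Q$ has length $4\sqrt2$,
\[
M(J)=2\sqrt2-(\sqrt2-1)\eps+O(\eps^2)<\gamma
\]
for small $\eps$.
\end{proof}

\begin{remark}
For $p=2$, every measure on a finite graph has $H_2\ge8$. The first construction with $\eps=1/4$ gives a measure with $H_2\le(\sqrt5+\frac12)^2<7.5$.
\end{remark}

\begin{remark}
The gain arises because mass spread over an area conducts in all directions at once. Commodities which cross can then share it, while on a graph they share only when they run along the same edge. The relaxation in \cite{LSW} uses instead the largest norm on $(\R^d)^N$ with the given values on the tensors $\theta\otimes\tau$.
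\end{remark}

\section{Uniqueness in the case of a tree}\label{sec:U}

We show that a tree which supports an optimal flow can branch only at terminals. Then we cut all optimal flows at a terminal and use induction.

Put $\langle\xi,\zeta\rangle=\sum_i\pi_i\,\xi_i\cdot\zeta_i$. The dual norm is $\|\zeta\|_*=(\sum_i\pi_i|\zeta_i|^q)^{1/q}$. The equality case of H\"older's inequality reads
\begin{equation}\label{holder}
\|\xi\|=1,\quad\|\zeta\|_*\le1,\quad\langle\xi,\zeta\rangle=1\qquad\Longrightarrow\qquad\zeta_i=|\xi_i|^{p-2}\xi_i\ \text{ for all }i,
\end{equation}
where $|0|^{p-2}0=0$. In this situation $\zeta$ also determines $\xi$.

For $\Phi:\R^d\to\R^N$ let $L(\Phi)=\sum_i\pi_i(\Phi_i(y_i)-\Phi_i(x_i))$. In the spirit of \cite{LSW}, a \emph{calibration} is a Lipschitz map $\Phi$ with $\|\nabla\Phi\|_*\le1$ a.e.\ and $L(\Phi)=c$. Its standard mollifications $\Phi^\eps$ satisfy $\|\nabla\Phi^\eps\|_*\le1$ everywhere.

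\begin{lemma}\label{lem:cal}
A calibration exists. Let $\Phi$ be any calibration and $K=v\lambda$ an optimal flow, where $\lambda=\|K\|$. Then, along a sequence $\eps\to0$,
\[
\nabla\Phi_i^\eps\to|v_i|^{p-2}v_i\qquad\lambda\text{-a.e., for all }i .
\]
\end{lemma}

\begin{proof}
Let $c'$ be the supremum of $L$ over the $C^1_c$ maps with $\|\nabla\Phi\|_*\le1$. By \eqref{flow}, $c'\le c$. By the Hahn--Banach and Riesz theorems, the functional $\nabla\Phi\mapsto L(\Phi)$ is represented by a measure of mass $c'$. This measure is a flow, so $c'=c$. Take a maximizing sequence and subtract its values at the origin. By the Arzel\`a--Ascoli theorem, a subsequence converges to a calibration.

Next, $\langle v,\nabla\Phi^\eps\rangle\le1$, while its $\lambda$-integral $L(\Phi^\eps)$ tends to $c=\lambda(\R^d)$. So $\langle v,\nabla\Phi^\eps\rangle\to1$ a.e.\ along a sequence. Now apply \eqref{holder} to the limit points of $\nabla\Phi^\eps$.
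\end{proof}

Call an admissible tree $T$ \emph{exact} if $J_T$ is optimal and $w(e)>0$ on every edge. Integrating Lemma \ref{lem:cal} along the edges of an exact tree gives two facts about any calibration $\Phi$.
\begin{itemize}
\item[(a)] $\Phi_i$ increases strictly along $o_i$ and is constant on every other edge.
\item[(b)] If $J_T=\theta\seg{a,b}$ on an edge, then $\langle\theta,\Phi(b)-\Phi(a)\rangle=\|\theta\|\,|b-a|$.
\end{itemize}

The next proof adapts the classical argument that a Kantorovich potential is differentiable inside a transport ray (see \cite{EG}).

\begin{lemma}\label{lem:branch}
At a vertex of an exact tree which is not a terminal, exactly two edges meet, and they are collinear.
\end{lemma}

\begin{proof}
Put the vertex at $0$ and take a calibration with $\Phi(0)=0$. Write the flow on the adjacent edges as $\theta_j\seg{0,a_j}$, and put $m_j=\|\theta_j\|>0$ and $\tau_j=a_j/|a_j|$. Since $0$ is not a terminal, $\sum_j\theta_j=0$. In particular there are at least two edges.

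The function $u_j=\langle\theta_j,\Phi\rangle$ is $m_j$-Lipschitz, and $u_j(a_j)=m_j|a_j|$ by (b). Hence
\[
u_j(z)\ge m_j\big(|a_j|-|a_j-z|\big)\ge m_j\tau_j\cdot z-C|z|^2 .
\]
As $\sum_ju_j=0$, summation gives $\sum_jm_j\tau_j=0$. The identity $u_j=-\sum_{k\ne j}u_k$ now gives a matching upper bound. So $u_j(z)=m_j\tau_j\cdot z+O(|z|^2)$, and therefore $\nabla u_j^\eps(0)\to m_j\tau_j$.

Let $\zeta$ be a limit point of $\nabla\Phi^\eps(0)$. Then $\|\zeta\|_*\le1$ and $\langle\theta_j\otimes\tau_j,\zeta\rangle=m_j$ for every $j$. By \eqref{holder}, $\theta_j\otimes\tau_j/m_j$ does not depend on $j$. So the distinct unit vectors $\tau_j$ are all parallel.
\end{proof}

The cutting lemma rests on the logarithmic Caccioppoli estimate familiar from nonlinear potential theory (see \cite{HKM}). We derive the form we need.

\begin{lemma}\label{lem:cut}
Let $\Phi$ be a calibration whose first component $u=\Phi_1$ satisfies $u\ge0$ and $u(x_1)=0$. Put $U=\{u>0\}$. For $z\in U$ set $z'=z$, $z''=x_1$, and for $z\notin U$ set $z'=x_1$, $z''=z$. If $K$ is an optimal flow, then $K|_U$ is an optimal flow for the pairs $(x_i',y_i')$, and $K|_{U^c}$ is an optimal flow for the pairs $(x_i'',y_i'')$, with the same masses $\pi_i$.
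\end{lemma}

\begin{proof}
Write $K=v\lambda$ with $\lambda=\|K\|$, and put $g=|v_1|^{p-2}v_1$. Then $g\cdot v_1=|g|^q$ and $|v_1|=|g|^{q-1}$. Let $\psi\in C^1(\R^d)$ and $F\in C^1[0,\infty)$ be bounded, with bounded derivatives. Testing \eqref{flow} with $\psi F(u^\eps)$ and using Lemma \ref{lem:cal}, we obtain
\begin{equation}\label{chain}
\int\big(F(u)\nabla\psi+\psi F'(u)\,g\big)\cdot v_i\,d\lambda=\psi(y_i)F(u(y_i))-\psi(x_i)F(u(x_i)).
\end{equation}

Fix $\phi\in C^1_c$. Put $\psi=\phi-\phi(x_1)$ and $h_\delta=|\psi||g|/(u+\delta)$ for $\delta>0$. Use \eqref{chain} with $i=1$, with $|\psi|^q$ in place of $\psi$, and with $F(t)=(t+\delta)^{1-q}$. The right side is nonnegative because $\psi(x_1)=0$. Thus
\[
(q-1)\int h_\delta^q\,d\lambda\le q\int h_\delta^{q-1}|\nabla\psi|\,d\lambda ,
\]
and H\"older's inequality gives $\|h_\delta\|_{L^q(\lambda)}\le p\,\|\nabla\psi\|_{L^q(\lambda)}$. So $h_\delta$ increases, as $\delta\downarrow0$, to a function in $L^q(\lambda)$. In particular $\psi g=0$ holds $\lambda$-a.e.\ on $\{u=0\}$.

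Now use \eqref{chain} with any $i$ and with $F(t)=t/(t+\delta)$. As $\delta\to0$ we have $F(u)\to1_U$, while
\[
|\psi F'(u)\,g|=\frac{\delta}{u+\delta}\,h_\delta\to0\quad\text{in }L^1(\lambda)
\]
by dominated convergence. Since $\psi(z)1_U(z)=\phi(z')-\phi(x_1)$, the limit is
\[
\int_U\nabla\phi\cdot dK_i=\phi(y_i')-\phi(x_i').
\]
Subtracting this from \eqref{flow} gives the corresponding identity for $K|_{U^c}$. Both parts are optimal, since replacing one by a cheaper flow for the same pairs would lower $M(K)$.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{thm:unique}
If the support of a minimizer of $H_p$ is a tree, then $H_p$ has no other minimizer in $\cP$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
The tree is exact, by the proof of Theorem \ref{thm:main}. By Lemma \ref{lem:flow}(iii), it suffices to show that if $T$ is exact, then every optimal flow $K$ equals $J_T$. We use induction on the number of edges, for all lists of pairs at once.

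Suppose every terminal is a leaf. This includes the case of one edge. By Lemma \ref{lem:branch}, $T$ is a segment $[a,b]$ and $J_T=\theta\seg{a,b}$. Then $K=J_T$ by Lemma \ref{lem:seg}.

Otherwise, after relabeling and possibly reversing a pair, $x_1\ne y_1$ and $x_1$ is not a leaf. Take a calibration and replace $\Phi_1$ by $\max\{\Phi_1-\Phi_1(x_1),0\}$. By (a) this does not change $L(\Phi)$, so the result is a calibration as in Lemma \ref{lem:cut}. Again by (a), $U\cap T$ is the component of $T\setminus\{x_1\}$ which contains $y_1$.

Thus $J_T|_U$ and $J_T|_{U^c}$ are the flows of two subtrees, each with fewer edges than $T$. By Lemma \ref{lem:cut}, these subtrees are exact for their respective lists of pairs, and $K|_U$, $K|_{U^c}$ are optimal for the same two lists. By induction, $K|_U=J_T|_U$ and $K|_{U^c}=J_T|_{U^c}$.
\end{proof}

\begin{remark}
Lemma \ref{lem:branch} limits the reach of (T). A tree which branches at a point other than a terminal is never the support of a minimizer of $H_p$.
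\end{remark}

\begin{remark}
We do not know whether $H_p$ always has a unique minimizer in $\cP$. The two measures found for $p=2$ in Theorem \ref{thm:square} minimize only among measures on finite graphs.
\end{remark}

\end{document}
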